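# A short proof of the log-linear asymptotes of the generalized Gaussian discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising with generalized Gaussian patch priors requires the discrepancy function, the negative log-density of a generalized Gaussian variable observed in Gaussian noise. Deledalle, Parameswaran and Nguyen approximate this function from its two asymptotes in log-log scale. Their proof of the asymptote at infinity relies on a theorem of Berman and needs a shape parameter $2/3<\nu<2$. We derive this asymptote from one pointwise inequality, which places the prior above a box and below the sum of a constant and a Gaussian. The proof takes a few lines, covers all $0<\nu<2$, and gives an error term of optimal order. We also include a short proof of the asymptote at the origin.

**Key words.** Generalized Gaussian distribution, Gaussian convolution, Tail asymptotics, Patch priors.

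**AMS subject classifications.** 60E05, 41A60, 68U10

## 1. Introduction

Many restoration algorithms assign each noisy patch to one component of a mixture learned on clean images. The Expected Patch Log-Likelihood algorithm [8] does so with Gaussian components, for which the likelihood of a noisy patch is explicit. Deledalle, Parameswaran and Nguyen [5] extended it to components with a generalized Gaussian distribution (GGD). The likelihood then involves the convolution of a GGD with a Gaussian, whose general expression by special functions [7] is expensive to evaluate.

The main theoretical result of [5] is that the resulting discrepancy function has two linear asymptotes in log-log scale. The slope is $2$ at the origin [5, Theorem 3], and it is the shape parameter $\nu$ at infinity [5, Theorem 4]. The second statement is the harder one. It is obtained from a theorem of Berman [3] on tails of convolutions, by checking regular oscillation of two logarithmic derivatives and two limit conditions. One of these conditions forces $\nu>2/3$, and smaller values are supported in [5] by simulations only.

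The closest later result we know is due to Battey, McCullagh and Xiang [1, Proposition 5.1]. Suppose that a symmetric density $q$ satisfies $-\log q(x)\sim |x|^\rho L(x)$, with $0\le\rho<2$ and $L$ slowly varying. They show that its convolution with a standard Gaussian satisfies the same relation. This statement has no error term, but it already implies the asymptote for every $0<\nu<2$, so the wider range is not new here. We have not seen its proof [1, Appendix E] and make no line-by-line comparison with it.

The usual elementary route to such statements is truncation. One fixes $\delta>0$, separates the event that the noise exceeds $\delta x$, and bounds its probability by a Gaussian tail estimate. One then takes upper and lower limits in $x$, and finally lets $\delta\to0$.

**Contributions.** We prove the asymptote at infinity by integrating a single inequality. The only integral to compute is the convolution of two Gaussians. Unlike the proof in [5], the argument uses no external theorem and no derivative. Unlike truncation, it has no parameter $\delta$, no tail estimate and no iterated limit. It also yields explicit bounds for every $x\ge1$, and a rate of convergence that we show to be optimal. For completeness, we reprove the asymptote at the origin by Taylor expansion, as in [5], and check that its intercept is finite.

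The ingredients are classical. Our lower bound on the convolution is the usual restriction of the noise to a window. Our upper bound compares $|t|^\nu$ with a truncated quadratic, which is the standard inequality for concave functions used in interpolation theory [2, Section 3.1]. The tangent parabola that proves optimality comes from half-quadratic regularization [6]. The contribution lies in using these comparisons to reduce the theorem to the Gaussian case.

**Organization.** Section 2 fixes the notation and recalls the Gaussian case. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices. The proof of the main theorem is Appendix B, which depends only on Section 2.

## 2. Background

### 2.1. Discrepancy function under GGD priors

The zero-mean GGD with standard deviation $\lambda>0$ and shape $\nu>0$ has density

$$
\mathcal G(t;0,\lambda,\nu)=\frac{\nu}{2\lambda_\nu\Gamma(1/\nu)}\exp\left[-\left(\frac{|t|}{\lambda_\nu}\right)^{\nu}\right]
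\quad\text{where}\quad
\lambda_\nu=\lambda\sqrt{\frac{\Gamma(1/\nu)}{\Gamma(3/\nu)}} .
$$

For Gaussian noise of variance $\sigma^2$, the *discrepancy function* of [5] is

$$
f^\nu_{\sigma,\lambda}(x)=-\log\int_{\mathbb R}\mathcal G(x-t;0,\lambda,\nu)\,\mathcal N(t;0,\sigma^2)\,dt .
$$

The substitution $t\to\sigma t$ gives $f^\nu_{\sigma,\lambda}(x)=\log\sigma+f^\nu_{1,\lambda/\sigma}(x/\sigma)$, so we take $\sigma=1$. The *log-discrepancy function* is

$$
\varphi^\nu_\lambda(x)=\log D(x)
\quad\text{where}\quad
D(x)=f^\nu_{1,\lambda}(x)-f^\nu_{1,\lambda}(0).
$$

Our proofs show in particular that $D(x)>0$ for small and for large $x>0$.

Let $Z$ be a standard Gaussian variable, with density $g$, and set

$$
a=\lambda_\nu^{-\nu},\qquad w(t)=e^{-a|t|^\nu},\qquad I(x)=\mathbb E\,w(x+Z).
$$

The normalizing constant of the GGD cancels in $D$, which leaves

$$
D(x)=\log I(0)-\log I(x). \tag{1}
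$$

### 2.2. The Gaussian case

For $b>0$, completing the square gives

$$
bt^2+\frac{(t-x)^2}{2}=\frac{1+2b}{2}\left(t-\frac{x}{1+2b}\right)^2+\frac{bx^2}{1+2b},
$$

and therefore

$$
\mathbb E\,e^{-b(x+Z)^2}=\frac{1}{\sqrt{1+2b}}\exp\left(-\frac{bx^2}{1+2b}\right). \tag{2}
$$

When $\nu=2$, we have $a=1/(2\lambda^2)$, and (2) gives $D(x)=x^2/(2(1+\lambda^2))$.

## 3. Discrepancy function: analysis and bounds

### 3.1. Theoretical analysis

Throughout, $\lambda$ and $\nu$ are fixed, and implied constants may depend on them. The asymptotes are written with the symbol $\sim$ in [5]. We prove them in the strong sense that the difference between the two sides tends to zero, which determines the intercepts as well as the slopes.

**Theorem 1.** *Let $\nu>0$ and $\lambda>0$. As $x\to0^+$,*

$$
\varphi^\nu_\lambda(x)=2\log x+\beta_1+O(x^2),
$$

*where*

$$
\beta_1=-\log2+\log\left(1-\frac{\int_{\mathbb R}t^2e^{-t^2/2}\,w(t)\,dt}{\int_{\mathbb R}e^{-t^2/2}\,w(t)\,dt}\right).
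$$

*The argument of the last logarithm is positive.*

Appendix A contains the proof. We now state the main theorem.

**Theorem 2.** *Let $0<\nu<2$ and $\lambda>0$. For every $x\ge1$,*

$$
\frac{ax^\nu}{1+2ax^{\nu-2}}-\log2\;\le\;-\log I(x)\;\le\;ax^\nu+\log3 . \tag{3}
$$

*Consequently, as $x\to+\infty$,*

$$
\varphi^\nu_\lambda(x)=\nu\log x+\beta_2+O\big(x^{-\min(\nu,\,2-\nu)}\big),
$$

*where*

$$
\beta_2=\log a=-\nu\log\lambda-\frac\nu2\log\frac{\Gamma(1/\nu)}{\Gamma(3/\nu)} .
$$

Appendix B contains the proof. The idea is to compare $w$ with the Gaussian curve that agrees with it at $0$ and at $\pm x$. Inside $[-x,x]$, the function $w$ lies below this curve, and outside it lies below the constant $w(x)$. The width of the curve grows with $x$ when $\nu<2$, so adding noise of unit variance barely changes its exponent.

**Remark 1.** For $\nu=1$, we have $a=\sqrt2/\lambda$, so $\beta_2=\frac12\log2-\log\lambda$. Completing the square gives $I(0)=e^{1/\lambda^2}\operatorname{erfc}(1/\lambda)$, and two integrations by parts give

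$$
I''(0)=2\int_0^\infty g''(t)e^{-at}\,dt=a^2I(0)-2ag(0).
$$

Since $e^{\beta_1}=-I''(0)/(2I(0))$ by Appendix A,

$$
\beta_1=-\log\lambda+\log\left[\frac{e^{-1/\lambda^2}}{\sqrt\pi\,\operatorname{erfc}(1/\lambda)}-\frac1\lambda\right].
$$

This recovers the two Laplacian results [5, Theorems 1 and 2], which are proved separately there.

**Remark 2.** The proof of (3) is also valid for $\nu=2$, but $ax^{\nu-2}$ then no longer tends to zero. The fraction in (3) becomes $x^2/(2(1+\lambda^2))$, which is exactly $D(x)$. This explains why the intercept changes at $\nu=2$.

**Remark 3.** For $\nu>2$, formula (2) also gives the asymptote $2\log x-\log2$ announced in [5]. For each $b>0$, there is a constant $C_b$ with $w(t)\le C_be^{-bt^2}$. Hence $\liminf_{x\to\infty}D(x)/x^2\ge b/(1+2b)$, which tends to $1/2$ as $b\to\infty$. Conversely, since $w$ is even,

$$
I(x)=e^{-x^2/2}\,\mathbb E[w(Z)\cosh(xZ)]\ge e^{-x^2/2}I(0),
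$$

so $D(x)\le x^2/2$.

### 3.2. Accuracy of the asymptote at infinity

Although the bounds behind Theorem 2 look crude, they lose only a constant factor in the error term.

**Proposition 1.** *Let $0<\nu<2$ and $\lambda>0$. There is $c>0$ such that, for all large $x$,*

$$
\nu\log x+\beta_2-\varphi^\nu_\lambda(x)\;\ge\;c\,x^{-\min(\nu,\,2-\nu)} .
$$

Appendix C contains the proof. Thus $\varphi_\lambda^\nu$ approaches its asymptote from below, at exactly the rate of Theorem 2. The convergence is fastest for the Laplacian prior, and slows down as $\nu$ approaches $0$ or $2$.

## 4. Conclusions and Discussion

The asymptote at infinity follows from the Gaussian case and one pointwise comparison. Together with Theorem 1 and Section 2.2, this gives self-contained proofs of both asymptotes over the whole range $0.3\le\nu\le2$ used for denoising in [5].

The comparison uses little about the potential $V(t)=a|t|^\nu$. It only requires that $V$ be even and nonnegative and that, on $(0,\infty)$, $V(t)$ be nondecreasing and $V(t)/t^2$ nonincreasing. For any such $V$, the bounds (3) hold for $w=e^{-V}$, with $ax^\nu$ replaced by $V(x)$ and $ax^{\nu-2}$ by $V(x)/x^2$. This includes the truncated quadratic of Blake and Zisserman [4], which is extremal for the comparison. We have not studied the accuracy of the approximation of [5] between the two asymptotic regimes.

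## Appendix A. Proof of Theorem 1

*Proof.* The function $I(x)=\int_{\mathbb R} w(t)g(t-x)\,dt$ is positive and even. Since $w$ is bounded, $I$ is smooth and may be differentiated under the integral sign. Using $g''(t)=(t^2-1)g(t)$ and $\mathbb E[Z^2-1]=0$, we get

$$
I''(0)=\mathbb E\big[(Z^2-1)\,w(Z)\big]=\mathbb E\big[(Z^2-1)(w(Z)-w(1))\big]<0,
$$

because $w(t)$ is strictly decreasing in $|t|$. By (1), $D$ is smooth and even, with $D(0)=0$ and

$$
D''(0)=-\frac{I''(0)}{I(0)}=1-\frac{\mathbb E[Z^2w(Z)]}{\mathbb E[w(Z)]}>0 .
$$

Taylor's formula gives $D(x)=\frac12D''(0)\,x^2\,(1+O(x^2))$. Taking logarithms proves the theorem. ∎

## Appendix B. Proof of Theorem 2

*Proof.* Let $x\ge1$, $y=ax^\nu$ and $\varepsilon=ax^{\nu-2}$, so that $\varepsilon x^2=y$. If $|t|\le x$, then $\varepsilon t^2\le a|t|^\nu\le y$, because $\nu\le2$. If $|t|>x$, then $a|t|^\nu>y$. Hence, for all real $t$,

$$
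e^{-y}\,\mathbf 1_{\{|t|\le x\}}\;\le\;e^{-a|t|^\nu}\;\le\;e^{-y}+e^{-\varepsilon t^2}.
$$

Put $t=x+Z$ and take expectations. On the left, $\mathbb P(|x+Z|\le x)\ge\mathbb P(-2\le Z\le0)>1/3$. On the right, apply (2) with $b=\varepsilon$. This gives

$$
\tfrac13\,e^{-y}\;\le\;I(x)\;\le\;e^{-y}+e^{-y/(1+2\varepsilon)}\;\le\;2\,e^{-y/(1+2\varepsilon)},
$$

which is (3). As $x\to\infty$, we have $y\to\infty$ and $\varepsilon\to0$, since $0<\nu<2$. By (1) and (3), $D(x)=y\,(1+O(\varepsilon+1/y))$, and so

$$
\varphi^\nu_\lambda(x)=\log y+O(\varepsilon+1/y)=\nu\log x+\log a+O\big(x^{\nu-2}+x^{-\nu}\big). \qquad ∎
$$

## Appendix C. Proof of Proposition 1

*Proof.* Keep $y$ and $\varepsilon$ as in Appendix B. By concavity, $s^{\nu/2}\le1-\frac\nu2+\frac\nu2s$ for all $s\ge0$. Taking $s=t^2/x^2$ and multiplying by $y$ gives

$$
a|t|^\nu\le\left(1-\frac\nu2\right)y+\frac{\nu\varepsilon}{2}\,t^2 .
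$$

Formula (2) with $b=\nu\varepsilon/2$ then yields

$$
-\log I(x)\le y-\frac{\nu^2\varepsilon y}{2(1+\nu\varepsilon)}+\frac12\log(1+\nu\varepsilon).
$$

For large $x$, we have $D(x)>0$ by Theorem 2. Using $-\log r\ge1-r$ with $r=D(x)/y$, and then (1), we obtain

$$
\log y-\varphi^\nu_\lambda(x)\;\ge\;1-\frac{D(x)}{y}\;\ge\;\frac{\nu^2\varepsilon}{2(1+\nu\varepsilon)}+\frac{-\log I(0)-\frac12\log(1+\nu\varepsilon)}{y}.
$$

Since $I(0)<1$ and $\varepsilon\to0$, the right-hand side is at least a positive constant times $\varepsilon+1/y$ for large $x$. Finally, $\log y=\nu\log x+\beta_2$ and $\varepsilon+1/y=ax^{\nu-2}+a^{-1}x^{-\nu}$, which gives the claim. ∎

## References

[1] H. Battey, P. McCullagh, and D. Xiang, *Non-standard boundary behaviour in two-component mixture models*, arXiv:2407.20162, 2024.

[2] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

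[3] S. M. Berman, *The tail of the convolution of densities and its application to a model of HIV-latency time*, Ann. Appl. Probab., 2 (1992), pp. 481–502.

[4] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[5] C.-A. Deledalle, S. Parameswaran, and T. Q. Nguyen, *Image denoising with generalized Gaussian mixture model patch priors*, arXiv:1802.01458, 2018.

[6] D. Geman and G. Reynolds, *Constrained restoration and the recovery of discontinuities*, IEEE Trans. Pattern Anal. Mach. Intell., 14 (1992), pp. 367–383.

[7] H. Soury and M.-S. Alouini, *New results on the sum of two generalized Gaussian random variables*, in IEEE Global Conference on Signal and Information Processing, 2015.

[8] D. Zoran and Y. Weiss, *From learning models of natural image patches to whole image restoration*, in IEEE International Conference on Computer Vision, 2011, pp. 479–486.
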